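# A Sharp Spectral Threshold for Jacobian Recovery by Block-wise TR1 Updates in Gauss-Newton SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint-based sequential quadratic programming (SQP) for optimal control can replace the Jacobians of the dynamics by block-wise two-sided rank-one (TR1) approximations. These are known to converge to the exact Jacobians if the steps are uniformly linearly independent. With a Gauss-Newton Hessian, however, the steps typically become collinear. This paper determines what the forward block-TR1 update learns from the steps that the method itself produces. Let $\kappa$ be the Gauss-Newton contraction rate. Under non-degeneracy conditions and a sign condition, and for almost all small initial errors, the method converges with rate $\kappa$ and its matrices converge. The rank of their limiting error is an explicit function of the number of Gauss-Newton eigenvalues of modulus above $\kappa^{3/2}$. At a fully reachable stage, multiple shooting recovers the sensitivities if and only if there are at least $n_{\mathrm x}$ such eigenvalues, while lifted collocation needs $n_{\mathrm x}+n_{\mathrm u}$.

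**AMS classification:** 49M37; 90C53; 90C55; 65K05

## 1. Introduction

Evaluating the Jacobians of the discretized dynamics is often the most expensive part of an SQP iteration in nonlinear model predictive control. Adjoint-based methods [5] use approximate Jacobians, which can be improved by the TR1 formula of Griewank and Walther [9]. Hespanhol and Quirynen [10] apply this formula to each stage separately, which preserves sparsity, and combine it with a Gauss-Newton Hessian and with lifted collocation [13].

The main theorem of [10] states that the approximations converge to the exact Jacobians on the null space of the active constraints. The Gauss-Newton rate of the iterates is deduced from it. Like the results for the dense TR1 update [5] and the symmetric rank-one (SR1) update [2, 4], the theorem assumes uniformly linearly independent steps and a lower bound on the normalized denominators. But a linearly convergent iteration normally approaches its limit along a single eigenvector. This raises the question of the present paper: *which part of the Jacobian does block-TR1 learn from its own steps?*

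Without independence assumptions, superlinear rates for the iterates are known for SR1 [11] and for the adjoint Broyden method [8]. Regarding the matrices, Ge and Powell [7] proved that the DFP and BFGS matrices converge, though not necessarily to the Hessian. Boggs and Tolle [3] studied the limits of rank-two updates along prescribed steps. Mannel [12] proved convergence of the Broyden matrices at certain singular roots, where the steps become collinear. We are not aware of an earlier criterion, in terms of the problem data, that decides whether a TR1 or SR1 update recovers the derivative inside a linearly convergent method.

### 1.1 Contributions and outline

Let $\theta_1,\theta_2,\dots$ be the eigenvalues of the exact Gauss-Newton iteration matrix, in order of decreasing modulus. Put $\kappa=|\theta_1|$ and
$$m=\#\{j:\ |\theta_j|>\kappa^{3/2}\}.$$
Let $J_i\in\mathbb R^{n_i\times q_i}$ be the exact Jacobian of block $i$, and let $d_i$ be the dimension of the feasible directions in that block. Theorem 3.6 shows that the method does not break down, that it converges with rate $\kappa$, and that the approximations $A_i^k$ have limits with
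$$\operatorname{rank}(A_i^\infty-J_i)=\min\{n_i,q_i\}-\min\{m,n_i,d_i\}.$$
If this rank is zero and $\nu=\min\{n_i,q_i\}\ge2$, the error decays exactly like $(\kappa^3/\theta_\nu^2)^k$. All hypotheses concern the problem and the initial point, and none concerns the iterates. The runs in question lie outside the hypotheses of [10] (Corollary 3.7).

The exponent has an informal explanation. Curvature along the dominant mode contributes a term of order $\kappa^{3k}$ to the TR1 denominator. A fixed Jacobian error on mode $j$ contributes a term of order $\theta_j^{2k}$. The error is removed only if the second term dominates.

The proof rests on the observation that the forward update acts linearly on the graph of the matrix. Treating a rational matrix recursion as a subspace iteration is a classical device for Riccati equations [1], and our perturbation estimates are of a standard type for linear difference equations [6].

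Section 2 describes the method, and Section 3 contains the convergence analysis. Section 4 compares multiple shooting with lifted collocation. Section 5 presents a case study, and Section 6 concludes.

## 2. Gauss-Newton SQP with Block-wise TR1 Updates

### 2.1 SQP iteration with inexact Jacobians

As in [10, Section 3], we fix the active set and treat active constraints as equalities. The initial value condition and the active path constraints are affine and stage-wise, so we eliminate them. The remaining problem has the form
$$\min_w\ \tfrac12\|R(w)\|^2\quad\text{s.t.}\quad F_i(w_i)+B_iw=0\ \ (i=0,\dots,N-1),\qquad B_Nw=\bar b. \tag{1}$$
Here the $w_i\in\mathbb R^{q_i}$ are disjoint subvectors of $w$, the function $F_i$ has values in $\mathbb R^{n_i}$, and the matrices $B_i$ are constant. The last, affine, block may be absent.

Write the constraints as $\mathcal G(w)=0$, with multipliers $\lambda$ and Lagrangian $\mathcal L$. Put $z=(w,\lambda)$, $\mathcal F=(\nabla_w\mathcal L,\mathcal G)$ and $H=R'^\top R'$. Let $\mathcal G_A$ be the matrix $\mathcal G'(w)$ with each $F_i'(w_i)$ replaced by $A_i$. The full-step iteration reads
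$$K(w^k,A^k)(z^{k+1}-z^k)=-\mathcal F(z^k),\qquad K(w,A)=\begin{bmatrix}H(w)&\mathcal G_A^\top\\ \mathcal G_A&0\end{bmatrix}. \tag{2}$$

### 2.2 Forward block-TR1 update

With $s_i^k=w_i^{k+1}-w_i^k$ and $\sigma_i^k=\lambda_i^{k+1}-\lambda_i^k$, define
$$\rho_i^k=F_i(w_i^{k+1})-F_i(w_i^k)-A_i^ks_i^k,\qquad \tau_i^k=\big(F_i'(w_i^{k+1})-A_i^k\big)^\top\sigma_i^k.$$
The forward update of [10] is
$$A_i^{k+1}=A_i^k+\frac{\rho_i^k\,\tau_i^{k\top}}{\tau_i^{k\top}s_i^k}. \tag{3}$$
It commutes with the above elimination, because the steps lie in the null space of the eliminated constraints. In [10] it is skipped unless
$$|\tau_i^{k\top}s_i^k|\ge c_1\|\sigma_i^k\|\,\|\rho_i^k\|. \tag{4}$$
We analyze (2)–(3) without skipping and return to (4) in Section 3.6.

### 2.3 Gauss-Newton modes

Let $z^*$ be a KKT point, and put $J_i=F_i'(w_i^*)$, $K_*=K(w^*,J)$ and $T=\ker\mathcal G'(w^*)$. Suppose that $\mathcal G'(w^*)$ has full row rank and that $H(w^*)$ is positive definite on $T$. Then $K_*$ is invertible, and the Gauss-Newton iteration matrix is
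$$M=I-K_*^{-1}\mathcal F'(z^*)=K_*^{-1}\operatorname{diag}\big(H(w^*)-\nabla^2_{ww}\mathcal L(z^*),\,0\big). \tag{5}$$
Its nonzero eigenvalues are those of the symmetric definite pencil $(H-\nabla^2_{ww}\mathcal L,\,H)$ on $T$, so they are real.

Define $\theta_j$, $\kappa$ and $m$ as in Section 1.1, counting multiplicities. For $j\le m$, let $v_j=(p_j,\ell_j)$ be an eigenvector for $\theta_j$, so that $p_j\in T$. Denote its components in block $i$ by $p_{ij}\in\mathbb R^{q_i}$ and $\ell_{ij}\in\mathbb R^{n_i}$.

Let $T_i\subseteq\mathbb R^{q_i}$ be the projection of $T$ onto block $i$, and put
$$d_i=\dim T_i,\qquad \nu_i=\min\{n_i,q_i\},\qquad \mu_i=\min\{m,n_i,d_i\}\le\nu_i.$$
We call block $i$ *deficient* if $d_i<\min\{m,\nu_i\}$. This happens, for example, in the first stages of an underactuated system. A vector $h\in T_i^\perp$, extended by zeros, is orthogonal to $T$. Hence $h=\mathcal G'(w^*)^\top\lambda(h)$ for a unique $\lambda(h)$.

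## 3. Convergence Results for the Jacobian Approximations

### 3.1 Assumptions and rescaled iteration

**Assumption 3.1.**

- **(H1)** $R$ and the $F_i$ are $C^3$ near $w^*$, $\mathcal G'(w^*)$ has full row rank, $H(w^*)$ is positive definite on $T$, and $0<\kappa<1$.
- **(H2)** $|\theta_1|>\dots>|\theta_m|>\kappa^{3/2}>|\theta_{m+1}|$.
- **(H3)** $\theta_1>0$ or, more generally, $\max\{|\theta_2|,\kappa^{3/2}\}<\kappa|1+2\theta_1|$.
- **(H4)** In each block, the families $(p_{ij})_{j\le\mu_i}$ and $(\ell_{ij})_{j\le\mu_i}$ are linearly independent, and $\chi_i:=\ell_{i1}^\top F_i''(w_i^*)[p_{i1},p_{i1}]\ne0$.
- **(H5)** If block $i$ is deficient and $h\in T_i^\perp$, then $\lambda(h)$ vanishes in all blocks $j$ with $\mu_j>\mu_i$.

Conditions (H2) and (H4) are non-degeneracy conditions at $z^*$, whereas (H3) is a real restriction. Condition (H5) expresses causality and is verified in Section 4.

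Write $\theta=\theta_1$. Put $\alpha_m=\kappa^{3/2}$, and choose $\alpha_1,\dots,\alpha_{m-1}$ and $\bar\alpha$ such that
$$|\theta_{j+1}|<\alpha_j<|\theta_j|,\qquad \alpha_1<\bar\alpha<\kappa\min\{1,|1+2\theta|\}.$$
Fix $\varrho<1$ larger than every quotient below one of two of the numbers $|\theta_j|,\alpha_j,\kappa^3/\alpha_j,\bar\alpha$. Take it also larger than every quotient below one of two moduli of the eigenvalues listed in Lemma 3.4(a), which do not depend on $\varrho$. Put $\beta=\varrho\kappa^{3/2}$.

We use the rescaled errors $e^k$ and $E_i^k$ defined by
$$z^k=z^*+te^k,\qquad A_i^k=J_i+tE_i^k.$$
From now on, $s$ and $\sigma$ are divided by $t$, and $\rho$ and $\tau$ by $t^2$. We omit the block index when a single block is considered. Let $G_t(x)=(F_i'(w_i^*+tx)-J_i)/t$, extended continuously by $G_0(x)=F_i''(w_i^*)[x,\cdot]$, and put
$$f^k=\int_0^1G_t(e^k_{w,i}+\varsigma s^k)\,s^k\,d\varsigma,\qquad g^k=G_t(e^{k+1}_{w,i})^\top\sigma^k.$$
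Then (3) becomes
$$E^{k+1}=E^k+\frac{\rho^k\tau^{k\top}}{\tau^{k\top}s^k},\qquad \rho^k=f^k-E^ks^k,\qquad\tau^k=g^k-E^{k\top}\sigma^k. \tag{6}$$

We first study (6) along prescribed sequences $(e^k)$. Let $\mathcal B_k$ be the compact, convex and symmetric set of vectors
$$\Big(h+\sum_{i\text{ deficient}}h_i,\ \ (r_i)_{i<N},\ \ 0\Big),$$
partitioned like the rows of $K_*$, for which
$$\|h\|\le\beta^k,\qquad h_i\in T_i^\perp,\quad\|h_i\|\le(\varrho\alpha_{\mu_i})^k,\qquad\|r_i\|\le(\varrho\kappa^3/\alpha_{\mu_i})^k.$$
Given $e^0$, a sequence $(e^k)$ together with a parameter $t$ is *$\delta$-admissible* if
$$|t|\le\delta\qquad\text{and}\qquad K_*(e^{k+1}-Me^k)\in\delta\mathcal B_k\quad\text{for all }k\ge0.$$
The *reference sequence* is $e^k=M^ke^0$ with $t=0$. Constants $C$ and $O(\cdot)$ terms may depend on the problem, on $e^0$ and on $E^0$. They are uniform in $k$ and over all $\delta$-admissible sequences with $\delta$ small.

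**Lemma 3.2.** *Let $a_j^0$ be the coefficient of $v_j$ in the spectral decomposition of $e^0$. For each $\delta$-admissible sequence there are numbers $a_j=a_j^0+O(\delta)$ such that $e^k=a_1\theta^kv_1+O(\alpha_1^k)$ and*
$$(e^k_{w,i},e^k_{\lambda,i})=\sum_{j\le\mu_i}a_j\theta_j^k\,(p_{ij},\ell_{ij})+O\big((\varrho\alpha_{\mu_i})^k\big).$$
*If block $i$ is deficient, then also $\operatorname{dist}(e^k_{w,i},T_i)=O\big((\varrho\kappa^3/\alpha_{\mu_i})^k\big)$.*

*Proof.* Write $K_*(e^{k+1}-Me^k)=\delta(h^k+\sum_i h_i^k,\,r^k,\,0)$. Put $o^0=0$ and $o^{k+1}=\delta(0,\sum_i\lambda(h_i^k))$. We have $K_*(0,\lambda(h))=(h,0)$, and $Mo^k=0$ by (5). Therefore $\hat e^k=e^k-o^k$ satisfies $\|\hat e^{k+1}-M\hat e^k\|\le C\delta\beta^k$.

Since $|\theta_{m+1}|<\beta<|\theta_m|$, variation of constants gives
$$\hat e^k=\sum_{j\le m}a_j\theta_j^kv_j+O(\beta^k),\qquad a_j=a_j^0+O(\delta).$$
Moreover $o^k=O(\alpha_1^k)$, and by (H5) its block $i$ is $O((\varrho\alpha_{\mu_i})^k)$. This proves both expansions.

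The constraint rows of $K_*M$ vanish. For $h\in T_i^\perp$, it follows that
$$h^\top e_{w,i}^{k+1}=\lambda(h)^\top\mathcal G'(w^*)e_w^{k+1}=\delta\,\lambda(h)^\top(r^k,0).$$
If block $i$ is deficient, only blocks $j$ with $\mu_j\le\mu_i$ contribute, and for these $\alpha_{\mu_j}\ge\alpha_{\mu_i}$. ∎

### 3.2 The forward update as a linear recursion

Let $\operatorname{gr}E=\{(x,Ex):x\in\mathbb R^q\}\subset\mathbb R^q\times\mathbb R^n$. Define
$$b_k=(s^k,f^k),\qquad\varphi_k(x,u)=\sigma^{k\top}u-g^{k\top}x.$$

**Lemma 3.3.** *Let $k\ge1$, let $E^k$ be defined by (6), and suppose that $\varphi_k(b_{k-1})$ and $\varphi_k(b_k)$ are nonzero. Then the linear map*
$$\Psi_ky=y+\frac{\varphi_k(y)}{\varphi_k(b_{k-1})}\,(\theta^{-2}b_k-b_{k-1})$$
*is invertible and does not depend on $E^k$. If $\Psi_k(\operatorname{gr}E^k)$ is a graph, then $\tau^{k\top}s^k\neq0$ and $\Psi_k(\operatorname{gr}E^k)=\operatorname{gr}E^{k+1}$.*

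*Proof.* We have $\det\Psi_k=\theta^{-2}\varphi_k(b_k)/\varphi_k(b_{k-1})\neq0$. The map fixes $\ker\varphi_k$ pointwise and sends $b_{k-1}$ to $\theta^{-2}b_k$. The secant condition gives $b_{k-1}\in\operatorname{gr}E^k$. Since $\varphi_k(x,E^kx)=-\tau^{k\top}x$, we obtain $\tau^k\ne0$ and
$$\Psi_k(\operatorname{gr}E^k)=\{(x,E^kx):\tau^{k\top}x=0\}+\mathbb Rb_k.$$
This is a graph only if $\tau^{k\top}s^k\ne0$. In that case its matrix agrees with $E^k$ on $(\tau^k)^\perp$ and maps $s^k$ to $f^k$, so it equals $E^{k+1}$. ∎

### 3.3 The limiting recursion

Assume that all $a_j^0$ are nonzero. Fix a block, and define scaling rates $\omega,\tilde\omega$ as follows.

| Case | Condition | $\omega$ | $\tilde\omega$ |
|---|---|---|---|
| I | $\mu<\nu$ | $\theta^3/\alpha_\mu$ | $\alpha_\mu$ |
| II | $\mu=\nu\ge2$ | $\theta_\mu$ | $\theta_\mu$ |
| III | $\mu=\nu=1$ | $\bar\alpha$ | $\bar\alpha$ |

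In Case I, either $\mu=m$, or the block is deficient and $T_i=\operatorname{span}(p_{ij})_{j\le\mu}$.

Let $P$ and $L$ be invertible matrices whose first $\mu$ columns are the $p_{ij}$ and the $\ell_{ij}$, respectively. We call the first $\mu$ coordinates of $x$ and of $u$ the *head*, and the others the *tail*. With $\bar a_j=(\theta_j-1)a_j$, put
$$P_k=P\operatorname{diag}\big((\bar a_j\theta_j^k)_{j\le\mu},\,\omega^kI\big),\qquad L_k=L\operatorname{diag}\big((\bar a_j\theta_j^k)_{j\le\mu},\,\tilde\omega^kI\big),\qquad\Pi_k=\chi a_1\bar a_1^2\theta^{3k}.$$
The map $S_k(x,u)=(P_k^{-1}x,\ \Pi_k^{-1}L_k^\top u)$ takes $\operatorname{gr}E^k$ to $\operatorname{gr}X_k$, where
$$E^k=\Pi_kL_k^{-\top}X_kP_k^{-1}. \tag{7}$$
It satisfies $S_{k+1}=\Lambda S_k$ with
$$\Lambda=\operatorname{diag}\big((\theta_j^{-1})_{j\le\mu},\ \omega^{-1}I;\ \ (\theta_j/\theta^3)_{j\le\mu},\ (\tilde\omega/\theta^3)I\big).$$

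Let $\varepsilon_j$ and $\varepsilon_j'$ be the unit vectors of the $x$- and $u$-coordinates, and let $\mathbf 1\in\mathbb R^\mu$ be the vector of ones. Then
$$\begin{aligned}P_k^{-1}s^k&=(\mathbf 1,0)+O(\varrho^k),&\qquad \Pi_k^{-1}L_k^\top f^k&=\tfrac{1+\theta}2\,\varepsilon_1'+O(\varrho^k),\\ L_k^{-1}\sigma^k&=(\mathbf 1,0)+O(\varrho^k),& \Pi_k^{-1}P_k^\top g^k&=\theta\,\varepsilon_1+O(\varrho^k).\end{aligned} \tag{8}$$
The left column follows from Lemma 3.2. Indeed, all rows of $P_k^{-1}$ and $L_k^{-1}$ are $O(\alpha_\mu^{-k})$, except the tail rows of $P_k^{-1}$ in a deficient block. Those rows are $O(|\omega|^{-k})$ and annihilate $T_i$, so the last claim of the lemma applies.

The right column follows from $G_t(x)=G_0(x)+O(\|x\|^2)$, from $e^k_{w,i}=a_1\theta^k(p_{i1}+O(\varrho^k))$, and from
$$P_k=\bar a_1\theta^k\big([p_{i1}\ \ 0]+O(\varrho^k)\big),\qquad L_k=\bar a_1\theta^k\big([\ell_{i1}\ \ 0]+O(\varrho^k)\big).$$

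Thus $S_kb_k=b+O(\varrho^k)$ and $\Pi_k^{-1}\varphi_k\circ S_k^{-1}=\varphi+O(\varrho^k)$, where
$$b=\sum_{j\le\mu}\varepsilon_j+\tfrac{1+\theta}2\varepsilon_1',\qquad\varphi(x,u)=\sum_{j\le\mu}u_j-\theta x_1.$$
Also $S_kb_{k-1}=\Lambda b+O(\varrho^k)$, and by (H1) and (H3),
$$\varphi(b)=\frac{1-\theta}2\ne0,\qquad\varphi(\Lambda b)=\frac{(1-\theta)(1+2\theta)}{2\theta^2}\ne0. \tag{9}$$
For large $k$, it follows that
$$\Gamma_k:=S_{k+1}\Psi_kS_k^{-1}=\Gamma+O(\varrho^k),\qquad\Gamma y=\Lambda\Big(y+\frac{\varphi(y)}{\varphi(\Lambda b)}(\theta^{-2}b-\Lambda b)\Big). \tag{10}$$

**Lemma 3.4.**

*(a) $\Gamma$ is diagonalizable. Its eigenvalues are $\theta^{-2}$, the numbers $\xi_j=\theta_j/\theta^3$ and $\theta_j^{-1}$ for $2\le j\le\mu$, the tail entries of $\Lambda$, and $\xi_0=1/(\theta(1+2\theta))$. Distinct eigenvalues have distinct moduli.*

*(b) There is a matrix $X^\circ\in\mathbb R^{\mu\times\mu}$ with the following properties. Call a subspace* dominant *if it is spanned by independent eigenvectors for the $q$ eigenvalues of largest modulus. Then $\operatorname{gr}\operatorname{diag}(X^\circ,Y)$ is dominant and contains $\Lambda b$, for every $Y\in\mathbb R^{(n-\mu)\times(q-\mu)}$. (The matrix $Y$ is empty in Cases II and III.) Conversely, if $\operatorname{gr}X$ is dominant, then the leading $\mu\times\mu$ block of $X$ is $X^\circ$, and in Case I we have $X=\operatorname{diag}(X^\circ,Y)$ for some $Y$.*

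*(c) If $\mu\ge2$, then $X^\circ_{\mu\mu}\ne0$ and $(X^\circ\mathbf 1)_\mu\ne0$. For all $\mu$,*
$$\pi^\circ:=\theta-\mathbf 1^\top X^\circ\mathbf 1=-\frac{(1-\theta)(1+2\theta)}{2\theta}\prod_{j=2}^\mu\frac{\theta_j^2}{\theta^3}.$$

*Proof. Step 1: eigenvalues.* We have $\Gamma\Lambda b=\theta^{-2}\Lambda b$, and $\Gamma=\Lambda$ on $\ker\varphi$. In particular, the $\varepsilon_j$ with $j\ge2$ and the $\varepsilon_j'$ with $j>\mu$ are eigenvectors. The vector
$$y(\xi)=\sum_{l\le\mu}\frac{\varepsilon_l}{1-\theta_l\xi}+\frac{(1+\theta)\,\varepsilon_1'}{2(1-\theta^2\xi)}$$
satisfies
$$\Lambda y(\xi)=\xi y(\xi)+\Lambda b,\qquad\varphi(y(\xi))=\frac{(1-\theta)(1-\xi/\xi_0)}{2(1-\theta\xi)(1-\theta^2\xi)}.$$
Let $2\le j\le\mu$. Then $y(\xi_j)$ is defined, because $|\theta_l\theta_j|>\kappa^3$ and $\theta_j\ne\theta$. Moreover $\varphi(y(\xi_j))\neq0$, because $|\xi_j|>\kappa^{-3/2}>|\xi_0|$. The vector $y_j=y(\xi_j)-\varphi(y(\xi_j))\,\varepsilon_j'$ lies in $\ker\varphi$, so $\Gamma y_j=\xi_jy_j+\Lambda b$.

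Hence $W=\operatorname{span}(\Lambda b,y_2,\dots,y_\mu)$ is invariant. The head $u$-coordinates of its spanning vectors form a nonsingular triangular matrix. So $W$ has dimension $\mu$ and is independent of the unit eigenvectors above. On $W$, the eigenvalues are the distinct numbers $\theta^{-2},\xi_2,\dots,\xi_\mu$.

This gives $q+n-1$ independent eigenvectors, whose eigenvalues have the product $\theta\det\Lambda$. By (9), $\det\Gamma=\det\Lambda/(1+2\theta)$, so the last eigenvalue is $\xi_0$. It is strictly smallest in modulus, by (H3) and the choice of $\bar\alpha$. The statement on moduli follows from (H2) and the table. This proves (a).

*Step 2: dominant subspaces.* The head $x$-coordinates of $\gamma_1\Lambda b+\sum_{j\ge2}\gamma_jy_j$ are the values at $\theta_1,\dots,\theta_\mu$ of
$$\psi(\vartheta)=\frac{\gamma_1}{\vartheta}+\sum_{j=2}^\mu\frac{\gamma_j}{1-\xi_j\vartheta}.$$
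The poles are distinct, and the numerator has degree at most $\mu-1$. These values therefore vanish only if $\gamma=0$. Thus $W$ is the graph of a matrix $X^\circ$ in the head coordinates.

Suppose that $q>\mu$. Then the $q$-th eigenvalue in order of modulus is $\omega^{-1}$, and the eigenvectors for larger moduli span $W$. The eigenspace of $\omega^{-1}$ contains the $x$-tail. In Case I it consists exactly of both tails, since $\omega^{-1}=\tilde\omega/\theta^3$.

Suppose that $q=\mu$. Then $W$ is dominant, and every dominant subspace lies in the sum of $W$ and the $u$-tail. In both situations (b) follows.

*Step 3: the matrix $X^\circ$.* Let $\mu\ge2$. If $\psi$ interpolates $x\in\mathbb R^\mu$, then $(X^\circ x)_\mu=-\gamma_\mu\varphi(y(\xi_\mu))$. Suppose that $\gamma_\mu=0$. For $x=\varepsilon_\mu$, the numerator of $\psi\not\equiv0$ would have degree at most $\mu-2$ and $\mu-1$ zeros. For $x=\mathbf 1$, the numerator of $\psi-1$ would have degree $\mu-1$ and $\mu$ zeros. Both are impossible.

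Finally, $\varphi(\mathbf 1,X^\circ\mathbf 1)=-\pi^\circ$. Computing $\det(\Gamma|_W)$ from (10) in the head $x$-coordinates gives
$$\frac{-\theta^{-2}\pi^\circ}{\varphi(\Lambda b)\,\theta_1\cdots\theta_\mu}=\theta^{-2}\xi_2\cdots\xi_\mu,$$
which is the stated formula. ∎

### 3.4 Jacobian updates along admissible sequences

For each block with $\mu_i<\nu_i$, fix an arbitrary finite set $\mathcal S_i\subset\mathbb R^{q_i}$ of vectors outside $\operatorname{span}(p_{ij})_{j\le\mu_i}$. Define the matrix $\mathcal E^k$ by
$$\mathcal E^k(\Delta w,\Delta\lambda)=\Big(\sum_iE_i^{k\top}\Delta\lambda_i,\ (E_i^k\Delta w_i)_{i<N},\ 0\Big),$$
where block vectors are again extended by zeros.

**Lemma 3.5.** *For almost every $(e^0,E^0)$ there are $\delta,C>0$ such that the following holds along every $\delta$-admissible sequence.*

*(a) In each block, all updates (6) are defined, and $X_k=X_\infty+O(\varrho^k)$, where $\|X_\infty\|\le C$ and $\operatorname{gr}X_\infty$ is dominant.*

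*(b) In Cases II and III, $E^k\to0$. In Case I, $E^k\to\Pi_0L^{-\top}\operatorname{diag}(0,Y)P^{-1}$ with $Y$ of full rank, and this limit annihilates no vector of $\mathcal S_i$.*

*(c) $\|\mathcal E^k\|\le C$ and $\mathcal E^k(e^{k+1}-e^k)\in C\mathcal B_k$ for all $k$.*

*Proof.* We will use the following elementary fact.

> **(U)** Let a scalar quantity satisfy $\phi_k=\phi_\infty+O(\varrho^k)$ uniformly over admissible sequences. Suppose that, for each fixed $k$, it tends uniformly to its reference value as $\delta\to0$. Then this convergence is also uniform in $k\le\infty$. In particular, if the reference values are nonzero for all $k\le\infty$, then $|\phi_k|$ is bounded away from zero for small $\delta$.

*Step 1: choice of $e^0$.* Along the reference sequence, $\varphi_k(b_k)$ and $\varphi_k(b_{k-1})$ are polynomials in $e^0$. At $e^0=v_1$ they equal $\chi(\theta-1)^2\theta^{3k}$ times the two numbers in (9). So for almost every $e^0$ all of them are nonzero, and so are all $a_j^0$. Fix such an $e^0$.

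Apply (U) to these quantities divided by $\Pi_k$. For small $\delta$, all $\Psi_k$ are then defined and invertible, and (10) holds for all $k\ge1$.

*Step 2: convergence of Plücker vectors.* Represent a $q$-dimensional subspace by the exterior product $\varpi$ of a basis. Let $\Delta(\varpi)$ be its coordinate along $\varepsilon_1\wedge\dots\wedge\varepsilon_q$. The subspace is a graph if and only if $\Delta(\varpi)\ne0$. In that case the entries of its matrix are, up to sign, coordinates of $\varpi/\Delta(\varpi)$.

Let $Z$ be the product of the $q$ eigenvalues of $\Gamma$ of largest modulus. Put $\Theta=Z^{-1}\bigwedge^q\Gamma$ and $\Theta_k=Z^{-1}\bigwedge^q\Gamma_k$. By Lemma 3.4(a), $\Theta^j=\mathcal P+O(\varrho_0^j)$ for a projector $\mathcal P$ and some $\varrho_0<\varrho$. The nonzero decomposable vectors in the range of $\mathcal P$ represent exactly the dominant subspaces.

For $k\ge l\ge1$, every solution of $\varpi_{k+1}=\Theta_k\varpi_k$ satisfies
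$$\varpi_k=\Theta^{k-l}\varpi_l+\sum_{j=l}^{k-1}\Theta^{k-1-j}(\Theta_j-\Theta)\varpi_j.$$
Since $\Theta_j-\Theta=O(\varrho^j)$, Gronwall's inequality gives $\|\varpi_k\|\le C\|\varpi_l\|$. Inserting this bound shows that a limit $\varpi_\infty$ exists in the range of $\mathcal P$, with
$$\|\varpi_k-\varpi_\infty\|\le C\varrho^k\|\varpi_1\|,\qquad\|\varpi_\infty-\mathcal P\varpi_l\|\le C\varrho^l\|\varpi_l\|. \tag{11}$$
The limit depends linearly on $\varpi_1$, and it is decomposable if $\varpi_1$ is.

*Step 3: choice of $E^0$.* Consider the reference sequence. Choose a homogeneous polynomial $Q$ that is nonzero at a decomposable vector exactly when this vector represents a graph and, in Case I, the tail block $Y$ of its matrix has the two properties required in (b). A product of $\Delta$ and suitable sums of squares will do.

Let $\mathcal A=\{E:Es^0=f^0\}$. For $E^1\in\mathcal A$, let $\varpi_1$ represent $\operatorname{gr}X_1$ with $\Delta(\varpi_1)=1$. Then $\Delta(\varpi_k)$ and $Q(\varpi_\infty)$ are polynomials on $\mathcal A$. We claim that none of them vanishes identically.

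The map $\Gamma_k$ takes the subspaces containing $S_kb_{k-1}$ bijectively to those containing $S_{k+1}b_k$. Graphs are dense in each of these families, because $\varphi_k(b_k)\ne0$ implies $s^k\ne0$. This proves the claim for $\Delta(\varpi_k)$.

For $Q$, Lemma 3.4(b) provides a dominant subspace that contains $\Lambda b$ and whose vector $\varpi^\natural$ satisfies $Q(\varpi^\natural)\neq0$. Take a basis of it that includes $\Lambda b$, and replace that vector by $S_lb_{l-1}=\Lambda b+O(\varrho^l)$. This gives a vector $\varpi_l=\varpi^\natural+O(\varrho^l)$. By (11), its limit is also $\varpi^\natural+O(\varrho^l)$, so $Q(\varpi_\infty)\ne0$ if $l$ is large. Pulling back to index $1$ and using the density of graphs proves the claim.

The rational map $E^0\mapsto E^1\in\mathcal A$ is defined at each $E^0\in\mathcal A$ and fixes it, since there $\rho^0=0$ and $\tau^{0\top}s^0=-\varphi_0(b_0)\ne0$. Its compositions with the above polynomials are therefore nonzero rational functions. For almost every $E^0$, the first update is thus defined, all $\Delta(\varpi_k)$ are nonzero, and $Q(\varpi_\infty)\neq0$. These conditions are measurable in $(e^0,E^0)$, so by Fubini's theorem they hold in all blocks for almost every pair.

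*Step 4: proof of (a) and (b).* Let $\delta$ be small. The first update is defined by continuity. By (11) and (U), all $|\Delta(\varpi_k)|$ and $|Q(\varpi_\infty)|$ are bounded away from zero along all admissible sequences. By Lemma 3.3 and induction, every update is defined and $\varpi_k$ represents $\operatorname{gr}X_k$. Now (11) gives (a).

In Cases II and III, (7) gives $E^k=O((\kappa^3/\omega^2)^k)$, which tends to zero. In Case I we have $\Pi_k=\Pi_0(\omega\tilde\omega)^k$ and
$$\omega^kP_k^{-1}\to\operatorname{diag}(0,I)P^{-1},\qquad\tilde\omega^kL_k^{-1}\to\operatorname{diag}(0,I)L^{-1}.$$
This gives (b) and the bound on $\mathcal E^k$.

*Step 5: residuals.* By (7) and (8),
$$E^ks^k=\Pi_kL_k^{-\top}\big(X_\infty(\mathbf 1,0)+O(\varrho^k)\big),\qquad E^{k\top}\sigma^k=\Pi_kP_k^{-\top}\big(X_\infty^\top(\mathbf 1,0)+O(\varrho^k)\big).$$
The head coordinates contribute $O((\kappa^3/|\theta_\mu|)^k)$ to both vectors. In Cases II and III, the tails contribute $O((\kappa^3/|\omega|)^k)$. All these terms are $O((\varrho\kappa^3/\alpha_\mu)^k)$, and hence $O(\beta^k)$.

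In Case I, $X_\infty$ is block diagonal, so the tails of both brackets are $O(\varrho^k)$. They contribute $O((\varrho\kappa^3/\alpha_\mu)^k)$ to $E^ks^k$. To $E^{k\top}\sigma^k$ they contribute a vector of size $O((\varrho\alpha_\mu)^k)$ that is orthogonal to the $p_{ij}$ with $j\le\mu$. This vector is $O(\beta^k)$ if $\mu=m$, and it lies in $T_i^\perp$ if the block is deficient. This proves (c). ∎

### 3.5 The threshold theorem

It remains to show that the SQP iteration generates an admissible sequence.

**Theorem 3.6.** *Let Assumption 3.1 hold. For almost every $(e^0,E^0)$ there is $t_0>0$ such that, for $0<|t|\le t_0$, the method (2)–(3) started at $z^0=z^*+te^0$ and $A_i^0=J_i+tE_i^0$ has the following properties.*

*(a) All steps and updates are defined, $\sup_k\|A_i^k-J_i\|\le C|t|$, and*
$$z^k-z^*=\theta_1^k\,(a\,v_1+o(1))\quad\text{for some }a\ne0.$$
*In particular, $\|z^{k+1}-z^*\|/\|z^k-z^*\|\to\kappa$.*

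*(b) Each sequence $(A_i^k)$ has a limit $A_i^\infty$, and*
$$\operatorname{rank}(A_i^\infty-J_i)=\nu_i-\mu_i,\qquad(A_i^\infty-J_i)\,p_{ij}=0,\quad\ell_{ij}^\top(A_i^\infty-J_i)=0\quad(j\le\mu_i).$$
*If $\mu_i<\nu_i$, then $(A_i^\infty-J_i)p\ne0$ for all $p\in\mathcal S_i$.*

*(c) If $\mu_i=\nu_i\ge2$, then $(\theta_{\nu_i}^2/\theta_1^3)^k\,(A_i^k-J_i)$ converges to a nonzero matrix.*

*Proof.* Take $(e^0,E^0)$ and $\delta$ from Lemma 3.5, and let $0<|t|\le\delta$. Suppose that $e^0,\dots,e^k$ have been generated and satisfy the admissibility conditions with indices below $k$. Continuing by $e^{j+1}=Me^j$ gives an admissible sequence. So $E^k$, which depends only on $t$, $E^0$ and $e^0,\dots,e^k$, is defined, and we have $\|\mathcal E^k\|\le C$ and $e^k=O(\kappa^k)$.

Taylor expansion gives
$$K(w^k,A^k)=K_*+t\mathcal E^k+t\mathcal H^k,\qquad\mathcal F(z^k)=tK_*(I-M)e^k+t^2\mathcal N^k.$$
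Here $\mathcal H^k=O(\kappa^k)$ and $\mathcal N^k=O(\kappa^{2k})$, and both vanish in the rows of the affine constraints. For small $|t|$, uniformly in $k$, the matrix $K(w^k,A^k)$ is therefore invertible. Equation (2) is equivalent to
$$K_*(e^{k+1}-Me^k)=-t\big[(\mathcal E^k+\mathcal H^k)(e^{k+1}-e^k)+\mathcal N^k\big]. \tag{12}$$

For any $\eta\in\delta\mathcal B_k$, the trial point $e^{k+1}=Me^k+K_*^{-1}\eta$ also extends to an admissible sequence. The set $\mathcal B_k$ contains every vector of norm at most $\kappa^{2k}$ that vanishes in the affine rows. By Lemma 3.5(c), the right-hand side of (12) at the trial point thus lies in $C'|t|\mathcal B_k$, with $C'$ independent of $k$, $t$ and $\eta$.

If $C'|t|\le\delta$, this right-hand side defines a continuous map of $\delta\mathcal B_k$ into itself. It has a fixed point by Brouwer's theorem, and this fixed point gives the unique solution of (2). By induction, the whole SQP sequence is defined and admissible.

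Statements (a) and (b) now follow from Lemmas 3.2 and 3.5. In Case II, the matrices $\theta_\nu^kP_k^{-1}$ and $\theta_\nu^kL_k^{-1}$ converge, so $(\theta_\nu^2/\theta^3)^kE^k$ converges by (7). The limit $\hat E$ satisfies $\ell_{i\nu}^\top\hat Ep_{i\nu}=\Pi_0X^\circ_{\nu\nu}/\bar a_\nu^2$, which is nonzero by Lemma 3.4(c). ∎

By dominated convergence, the initial data with the limiting behaviour in (a)–(c) fill a fraction of the ball around $(z^*,J)$ that tends to one as the radius tends to zero.

### 3.6 Linear independence and skipping conditions

**Corollary 3.7.** *For small $t_0$, the runs of Theorem 3.6 satisfy the following in each block.*

*(a) The lines $\mathbb Rs_i^k$ converge to $\mathbb Rp_{i1}$. If $q_i\ge2$, the steps are not uniformly linearly independent.*

*(b) There is $c>0$, independent of $k$ and $t$, such that $|\tau_i^{k\top}s_i^k|\ge c\,\kappa^{k/2}\|\sigma_i^k\|\|\rho_i^k\|$.*

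*(c) If $\mu_i\ge2$, then (4) fails for all large $k$, whatever the value of $c_1>0$.*

*(d) If $\theta_1>0$, then $|\tau_i^{k\top}s_i^k|>|\sigma_i^{k\top}\rho_i^k|$ for all large $k$.*

*Proof.* All claims are invariant under the rescaling by $t$. Part (a) follows from Theorem 3.6(a).

By (8) and Lemma 3.4, $\tau^{k\top}s^k/\Pi_k=\pi^\circ+O(\varrho^k)$ with $\pi^\circ\ne0$. By (U), this quotient is bounded away from zero. Since $\sigma^k=O(\kappa^k)$ and $\rho^k=O(\beta^k)$, part (b) follows.

If $\mu\ge2$, then
$$\bar a_\mu\theta_\mu^k\,\ell_{i\mu}^\top\rho^k/\Pi_k\to-(X^\circ\mathbf 1)_\mu\ne0.$$
As $\|\sigma^k\|$ is of exact order $\kappa^k$, we get $|\tau^{k\top}s^k|/(\|\sigma^k\|\|\rho^k\|)=O(|\theta_\mu/\theta_1|^k)$. This proves (c).

Finally, $\sigma^{k\top}\rho^k=\tau^{k\top}s^k+\varphi_k(b_k)$, so $\sigma^{k\top}\rho^k/\Pi_k\to\pi^\circ+(1-\theta)/2$. For $\theta>0$ we have $\pi^\circ<-(1-\theta)/2$, which gives (d). ∎

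By (b), a fixed threshold $c_1$ has no effect until $\kappa^k$ is of order $c_1^2$. If $c_1$ in (4) is replaced by $c_1\|z^{k+1}-z^k\|^{1/2}$, then no update is skipped for small $|t|$. Theorem 3.6 therefore also holds for this safeguarded method. By (d), for $\theta_1>0$ the dynamic rule of [10], which selects the larger denominator, eventually selects the forward formula along these runs.

## 4. Multiple Shooting and Lifted Collocation

Consider an optimal control problem with $n_{\mathrm x}$ states, $n_{\mathrm u}$ controls and a fixed initial state. In multiple shooting, $F_i(x_i,u_i)$ is the integrator map.

In collocation, $F_i(x_i,u_i,K_i)=0$ are the collocation equations, with $\partial F_i/\partial K_i$ invertible, and the continuity conditions form the affine block of (1). Write $A_i^k=[D_i^k\ \ C_i^k]$, where $C_i^k$ approximates $\partial F_i/\partial K_i$. The lifted algorithm of [10] works with the condensed sensitivities $(C_i^k)^{-1}D_i^k$. It generates the iterates (2)–(3) as long as the $C_i^k$ are invertible, which Theorem 3.6(a) guarantees for small $|t|$.

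Let $\mathcal R_i$ be the space of states that the linearized dynamics can reach at stage $i$ from a zero initial state.

**Corollary 4.1.** *Suppose that no inequality is active, that the linearized state transition matrices are invertible, and that all stages use the same integration scheme. Let (H1)–(H4) hold. Then (H5) holds. For almost every $(e^0,E^0)$, all small $t\neq0$ and each stage with $\mathcal R_i=\mathbb R^{n_{\mathrm x}}$, we have the following.*

*(a) In multiple shooting, $A_i^k\to J_i$ if and only if $m\ge n_{\mathrm x}$.*

*(b) In lifted collocation with $n_i\ge n_{\mathrm x}+n_{\mathrm u}$, the matrices $(C_i^k)^{-1}D_i^k$ converge to their exact value if and only if $m\ge n_{\mathrm x}+n_{\mathrm u}$.*

*Proof.* In both formulations $d_i=n_{\mathrm u}+\dim\mathcal R_i$. This is nondecreasing in $i$, and so is $\mu_i$. The constraints of later stages can be solved forward in time, so they do not restrict $T_i$. Each $h\in T_i^\perp$ is therefore a combination of the constraint gradients of the stages up to $i$. This gives (H5).

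In (a), $\nu_i=n_{\mathrm x}$ and $\mu_i=\min\{m,n_{\mathrm x}\}$, so Theorem 3.6(b) applies directly.

In (b), $T_i=\ker J_i$, $\nu_i=n_i$ and $\mu_i=\min\{m,n_{\mathrm x}+n_{\mathrm u}\}$. The kernel of $[D\ \ C]$ is the graph of $-C^{-1}D$. Hence the condensed limit is exact if and only if $A_i^\infty-J_i$ vanishes on $T_i$. If $m\ge n_{\mathrm x}+n_{\mathrm u}$, the vectors $p_{ij}$ with $j\le\mu_i$ span $T_i$, so this holds. Otherwise $\mu_i<\nu_i$, and we include in $\mathcal S_i$ a vector of $T_i$ outside their span. ∎

If both formulations use the same integrator, they have the same reduced problem and hence the same $m$. Lifting then raises the required number of slow modes by $n_{\mathrm u}$. Note that for collocation with $\mu_i>n_{\mathrm x}$, condition (H4) requires $\lambda_i^*\neq0$, because otherwise the $\ell_{ij}$ lie in a space of dimension $n_{\mathrm x}$.

## 5. Case Study: Both Sides of the Threshold

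Let $N\ge1$ and $n\ge2$. Choose numbers $\tfrac14=\vartheta_1>\vartheta_2>\dots>\vartheta_n>0$, none equal to $\tfrac18$. For $x_i,u_i\in\mathbb R^n$ and $x_0=0$, consider
$$\min\ \sum_{i=0}^{N-1}\tfrac12\|u_i\|^2+\sum_{i=1}^N\tfrac12\big(1-\tfrac12x_i^\top\Omega x_i\big)^2\quad\text{s.t.}\quad x_{i+1}=x_i+u_i+\tfrac12u_{i,1}^2\,\varepsilon_1.$$
To define $\Omega$, let $S$ be the $N\times N$ lower triangular matrix of ones. The eigenvalues of $S^\top S$ are
$$\zeta_l=\Big(4\sin^2\tfrac{(2l-1)\pi}{4N+2}\Big)^{-1},\qquad l=1,\dots,N,$$
and $\zeta_l/\zeta_1<0.15$ for $l\ge2$. We take $\Omega=\zeta_1^{-1}\operatorname{diag}(\vartheta_1,\dots,\vartheta_n)$.

The origin is a KKT point with zero multipliers, and the reduced Gauss-Newton Hessian is the identity. The nonzero eigenvalues of $M$ are the numbers $\vartheta_j\zeta_l/\zeta_1$. Thus $\theta_1=\kappa=\tfrac14$, the threshold is $\tfrac18$, and $m$ is the number of $\vartheta_j$ above $\tfrac18$.

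For $j\le m$, the mode $v_j$ involves only the $j$-th components of the states, controls and multipliers. Its controls form the positive Perron vector of $S^\top S$, and its multipliers are their negatives. Hence (H4) holds, with $\chi_i<0$. No block is deficient, so Assumption 3.1 holds, with $\nu_i=n$ and $\mu_i=m$ at every stage.

Take $n=2$. For $\vartheta_2=\tfrac16$, every Jacobian block is recovered, with an error of exact order $(9/16)^k$. For $\vartheta_2=\tfrac1{10}$, every block retains an error of rank one, even though the second mode decays more slowly than the second-order terms, which are of order $16^{-k}$. In both cases the iterates converge with rate $\tfrac14$.

## 6. Conclusions and outlook

We determined the limits of the forward block-TR1 matrices in Gauss-Newton SQP without assumptions on the iterates. Collinear steps do not prevent recovery of the Jacobians, and recovery is not needed for the Gauss-Newton rate. What is recovered is decided by the position of the Gauss-Newton eigenvalues relative to $\kappa^{3/2}$.

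The analysis is local, and it assumes exact arithmetic and a fixed active set. Since it concerns almost all initial errors, it makes no claim about special initializations such as $A_i^0=F_i'(w_i^0)$. It covers neither the adjoint variant of the update nor negative dominant eigenvalues that violate (H3), which include all $\theta_1\le-\tfrac14$. For those eigenvalues, $\xi_0$ can enter the dominant part of the spectrum in Lemma 3.4, and the behaviour of the matrices remains open.
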